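# An ε-Optimal Stopping Time Exponentially Below 2^L for a Genetic Algorithm on Satisfiable Constraint Problems of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genetic algorithm built from bitwise mutation, biased uniform crossover, elitist selection and restarts is shown to beat exhaustive search in the worst case. It uses only fitness comparisons and exponentially large broods. Let the cost of a string of length $L$ be the total weight of the constraints it violates, each constraint involving at most $k$ bits. For fixed $k$ and large $L$, every satisfiable instance is solved with probability $1-\epsilon$ in $(1+\ln\frac1\epsilon)2^{(1-\sigma)L}$ evaluations, where $\sigma>0$ does not depend on the instance. For unsatisfiable instances a bound of the same form holds for approximating the least cost within any fixed factor above 1. The result for satisfiable instances persists when the costs are distorted adversarially by a factor of at most $K$. For fixed $k$ and large $K$, the saving $\sigma$ is then of the best order that any black-box algorithm can achieve, namely $(\log K)/K$. On one such distorted function, single-parent elitist algorithms with mutation alone and scheduled restarts need $2^{L-O(\log^2L)}$ evaluations.

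## 1. Introduction

A genetic algorithm (GA) searches the $2^L$ binary strings of length $L$ using only their fitness values. With positive mutation probability and preservation of the best string, it converges to an optimum [2, 3]. Its user must still decide when to stop [1, 4], and a stopping time justifies the algorithm only if it is smaller than the cost of examining every string.

Murthy, Bhandari and Pal [1] introduced the ε-optimal stopping time and derived two bounds for it. The pessimistic bound holds for every fitness function, but at best amounts to about $2^L\ln(1/\epsilon)$ evaluations. The optimistic bound falls below $2^L$ under two assumptions: the best strings form a Hamming ball around the optimum, and the initial population already meets this ball. Both bounds rest on mutation alone. The authors asked what happens without their assumption, and what selection and crossover contribute. Some restriction on the fitness function is unavoidable [5], so the question is whether a natural class of hard problems supplies one.

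Later work has not settled this. Evolutionary algorithms are fast on dense random satisfiable formulas [8, 9], and crossover helps on particular functions [10]. On the other hand, the (1+1) EA can be very slow on quadratic functions and on 2-CNF formulas [6, 7]. Doerr [11] proved general exponential upper bounds and raised the question of bounds with a base below 2.

The closest positive results come from outside evolutionary computation. Hirsch [12] obtained a base below 2 for a local search algorithm on a restricted NP-complete class of formulas. Le Gall and Tamaki [13] sample a good string and then search around it, a pattern that is also used here. They solve MAX-$k$-CSP exactly, with a saving that depends on the regularity of the instance and on the gap between its optimal and average values. We know of no evolutionary algorithm previously proved to need at most $(2-\gamma)^L$ evaluations, with $\gamma>0$, on all satisfiable $k$-CNF formulas.

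Algorithms that read the formula are much faster [14, 15], and recent preprints give subexponential ones [17, 18]. They are not competitors here. They cannot be applied to a distorted cost function given as a black box, for which exponential time will be shown to be necessary.

In this article the assumptions of [1] are replaced by the requirement that the cost is within a factor $K$ of a sum of nonnegative functions of $k$ bits each. Nothing is assumed about the number of these functions, their weights, or how often a bit occurs in them. The guarantee is exact when the least cost is zero and approximate otherwise. For fixed $k$, $K$ and tolerance, and for large $L$, the following results are obtained.

- A restarted, single-mutant version of the $(1+(\lambda,\lambda))$ GA [19] has stopping time $(1+\ln\frac1\epsilon)2^{(1-\sigma)L}$ with $\sigma>0$. Its parameters are static, with a small crossover bias and exponentially many offspring (Theorem 1).
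- With two crossover biases, $\sigma$ is inverse polynomial in $k$ and $K$ (Theorem 2). For fixed $k$ and large $K$, no black-box algorithm improves it by more than a constant factor (Theorem 3).
- If crossover is replaced by independent mutations of a single elitist parent, with scheduled restarts, the exponential saving is lost on a function with $k=K=2$ (Theorem 4).

Section 2 describes the algorithm, and Section 3 gives a model of one run. Section 4 derives the stopping time. Section 5 sharpens it and proves the lower bounds.

## 2. Basic Principles of the Algorithm

The problem is to minimize a cost function $f:\{0,1\}^L\to[0,\infty)$. Since costs are only compared, any strictly decreasing function of $f$ may serve as the fitness.

### 2.1. Chromosomal representation

A string is identified with the subset of $[L]=\{1,\dots,L\}$ on which it equals 1, and $\oplus$ denotes symmetric difference. A *$p$-random subset* of $V$ contains each element of $V$ independently with probability $p$. Its law is written $\mu_p^V$, or $\mu_p$ when $V=[L]$.

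### 2.2. Genetic operators

A *generation* with parent $x$, mutation probability $\delta$, crossover bias $c$ and brood size $M$ has three steps.

**Mutation.** A mate $x\oplus T$ is formed, where $T\sim\mu_\delta$.

**Crossover.** $M$ children are formed independently. Each takes every bit from the mate with probability $c$, and from $x$ otherwise. A child is therefore $x\oplus Z$, where $Z$ is a $c$-random subset of $T$.

**Selection.** A string of least cost among $x$ and its children becomes the parent. Ties are broken arbitrarily.

This is an iteration of the $(1+(\lambda,\lambda))$ GA of Doerr, Doerr and Ebel [19] with one mutant instead of $\lambda$. The complete algorithm is as follows.

**Brood GA:**

1. Draw a parent uniformly at random and evaluate it.
2. Perform a generation with bias $c_1$, and then one with bias $c_2$.
3. Record the best string seen so far and go to step 1.

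**Note:** Steps 1 and 2 form a *run*, which uses $2M+1\le3M$ evaluations. Children can be produced one at a time, so only a constant number of strings is stored.

### 2.3. Genetic parameters

The parameters are $\delta$, $c_1$, $c_2$ and $M$. Throughout Sections 3 to 5.1 we put

$$q=\delta c_2,\qquad \sigma=\tfrac14\,q\log_2(1/c_2). \tag{1}$$

Taken alone, a child of the second generation is a bitwise mutant of its parent with mutation probability $q$. The effect of crossover is that all siblings agree with the parent outside the same set $T$.

## 3. Probability of Reaching a Given String

It is convenient to read a run backwards from the target string, which is taken to be $\emptyset$.

Let $Y\sim\mu_q$ and $T\sim\mu_\delta$ be independent. Given these, let $Z_0,\dots,Z_{M-1}$ be independent $c_1$-random subsets of $T$. Put

$$X=Y\oplus Z_0,\qquad Y_i=X\oplus Z_i\quad(1\le i<M).$$

The $M$ strings $X,Y_1,\dots,Y_{M-1}$ are called the *rivals* of $Y$. Let $\mathcal W$ be the event that $Mc_2^{|Y|}\le1$ and that $Y$ costs strictly less than every rival.

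**Lemma 1.** *A run evaluates $\emptyset$ with probability at least $\frac12M^22^{-L}\Pr(\mathcal W)$.*

**Proof:** Suppose that the second generation has a parent $y$ with $Mc_2^{|y|}\le1$. Given the mate, each child equals $\emptyset$ with some probability $\rho\le c_2^{|y|}$, and $E\rho=\mu_q(y)$. Since $M\rho\le1$, we have $1-(1-\rho)^M\ge M\rho/2$. Hence $\emptyset$ appears with probability at least $M\mu_q(y)/2$.

In the first generation the parent is uniform. Any specified child is therefore uniform, and independent of $T$ and of all the crossover choices. Given that it equals $y$, the parent and the other children are distributed as the rivals given $Y=y$.

The $M$ events that a specified child is strictly best are disjoint. The required probability is thus at least

$$M\sum_y2^{-L}\Pr(\mathcal W\mid Y=y)\,\frac{M\mu_q(y)}2=\tfrac12M^22^{-L}\Pr(\mathcal W).\qquad\square$$

Random search with the same budget succeeds with probability about $2M2^{-L}$. It therefore suffices to show that $\Pr(\mathcal W)$ is exponentially larger than $1/M$.

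## 4. Optimal Stopping Time

### 4.1. Foundation

Suppose that certain strings are declared *acceptable* for each function of a class.

**Definition 1.** Let $0<\epsilon<1$. A number $N$ is an *ε-optimal stopping time* for the class if, for every function in it, an acceptable string occurs among the first $N$ evaluations with probability at least $1-\epsilon$.

When the acceptable strings are the optimal ones, this is condition (8) of [1], with random initialization and with time counted in evaluations.

**Lemma 2.** *If a run evaluates an acceptable string with probability at least $\pi=3M\,2^{-(1-\sigma)L}$ for every function in the class, then*

$$N(\epsilon)=\left(1+\ln\tfrac1\epsilon\right)2^{(1-\sigma)L} \tag{2}$$

*is an ε-optimal stopping time.*

**Proof:** It is enough to perform $\lceil\pi^{-1}\ln\frac1\epsilon\rceil\le\pi^{-1}(1+\ln\frac1\epsilon)$ runs, each of at most $3M$ evaluations. □

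### 4.2. Fitness function

Fix an integer $k\ge2$, a distortion $K\ge1$ and a tolerance $0<\alpha\le1$.

**Definition 2.** Let $\mathcal C_k$ be the class of sums of nonnegative functions, each depending on at most $k$ bits. The class $\mathcal F_{k,K}$ consists of the functions $f$ with $h\le f\le Kh$ for some $h\in\mathcal C_k$. With $h_0=\min h$, a string $y$ is acceptable if

$$f(y)\le\tau:=(1+\alpha)Kh_0 .$$

The class $\mathcal C_k$ contains the weight of the violated clauses of a $k$-CNF formula, and more generally of any system of constraints on at most $k$ bits each. If the system is satisfiable, then $h_0=0$ and exactly the solutions are acceptable. In general an acceptable string costs at most $(1+\alpha)K\min f$.

**Example 1:** Let $u$ be the last bit and $d$ the number of ones among the other $L-1$ bits. Put

$$h=(L+1)d\ \text{ if }u=0,\qquad h=L-d\ \text{ if }u=1.$$

Then $h\in\mathcal C_2$, and $\emptyset$ is its only zero. Every string with $u=1$ is better than every non-optimal string with $u=0$, and among strings with $u=1$ the better ones are further from the optimum. Thus the optimistic assumption of [1] fails badly, because of a single bit.

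The operators commute with $\oplus$ by a fixed string, so we may assume $h(\emptyset)=h_0$. Write $h$ as a sum, with positive weights $w_C$, of indicators of schemata $C$ of order at most $k$. Let $P_C$ and $Q_C$ be the positions that $C$ fixes to 1 and to 0 respectively. For $R\subseteq[L]$ define

$$g_R(y)=\sum_{P_C\subseteq y,\;Q_C\cap R=\emptyset}w_C,\qquad g(y)=\sum_{\emptyset\ne P_C\subseteq y}w_C .$$

These functions are nondecreasing in $y$, and $h\le g_\emptyset=h_0+g$. Three further properties will be used.

**(P1)** If $y_1,\dots,y_r$ are disjoint, then $\sum_ig(y_i)\le g(y_1\cup\dots\cup y_r)$.

**(P2)** If $R_1,\dots,R_{2k}$ are disjoint, then $g\le\frac1k\sum_ig_{R_i}$. This holds because each $Q_C$ misses at least $k$ of the sets $R_i$.

**(P3)** Suppose $g(y)\le\alpha t/(2K)$. If $t\le\tau$, then $y$ is acceptable. If $t>\tau$, then $f(y)<t$. Indeed, $f(y)\le\frac{\tau}{1+\alpha}+\frac{\alpha t}2$ and $\frac1{1+\alpha}+\frac\alpha2\le1$.

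A string far from the optimum can be cheap because some of its wrong bits cancel the penalties caused by others, as $u$ does in Example 1. The next lemma shows that, for almost all sparse strings, a few bits account for nearly all of this cancellation.

**Definition 3.** A string $y$ is *$j$-regular* if some $R\subseteq y$ with $|R|\le kj$ satisfies $g_R(y)\le2h(y)$. Such a set $R$ is a *fingerprint* of $y$.

**Lemma 3.** *Let $j\ge1$ be an integer, $0<p\le\frac12$ and $V\subseteq[L]$. A $p$-random subset of $V$ fails to be $j$-regular with probability at most $(4kp)^j$.*

The proof is a compression argument in the spirit of [15]. Its decoder makes the random choices of the walks in [14, 16], and the notion of a fingerprint is borrowed from the container method [20, 21].

**Proof:** *Encoding.* Let $y\subseteq V$ be a string that is not $j$-regular, and put $R_0=\emptyset$. At step $i=1,\dots,j$ we have $R_{i-1}\subseteq y$ and $|R_{i-1}|\le k(i-1)$, so

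$$W_i:=g_{R_{i-1}}(y)>2h(y).$$

Among the schemata counted in $W_i$, those with $Q_C\cap y=\emptyset$ have total weight $h(y)$. The others have total weight more than $W_i/2$. Choose one of the others, $C_i$, with probability proportional to its weight. This probability is at most $2w_{C_i}/W_i$. Let $a_i$ be the least element of $Q_{C_i}\cap y$, and put

$$R_i=R_{i-1}\cup P_{C_i}\cup\{a_i\}.$$

Since $a_i\notin R_{i-1}\cup P_{C_i}$, the $a_i$ are distinct, and $P_{C_i}$ contains none of $a_i,\dots,a_j$. Let $\omega=(C_1,a_1,\dots,C_j,a_j)$, let $\mathrm{Enc}(\omega\mid y)$ be its probability, and put $y'=y\setminus\{a_1,\dots,a_j\}$. The pair $(y',\omega)$ determines $y$.

*Decoding.* Starting from any $y'\subseteq V$, generate a sequence of the same form as follows. At step $i$, choose $C_i$ with probability proportional to its weight among the schemata counted in $g_{R_{i-1}}(y'\cup\{a_1,\dots,a_{i-1}\})$. Choose $a_i$ uniformly from $Q_{C_i}$, and define $R_i$ as above. If a choice is impossible, stop without output. Let $\mathrm{Dec}(\omega\mid y')$ be the probability of the output $\omega$.

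Suppose that $(y',\omega)$ arises by encoding $y$. At step $i$ the decoder's set is $y\setminus\{a_i,\dots,a_j\}$. This set contains $P_{C_i}$, and the total weight available to the decoder is at most $W_i$. Hence

$$\mathrm{Dec}(\omega\mid y')\ge\prod_{i=1}^j\frac{w_{C_i}}{kW_i}\ge(2k)^{-j}\,\mathrm{Enc}(\omega\mid y).$$

Also $\mu_p^V(y)\le(2p)^j\mu_p^V(y')$. Summing over the strings $y$ that are not $j$-regular, we obtain

$$\sum_{y,\omega}\mu_p^V(y)\,\mathrm{Enc}(\omega\mid y)\le(4kp)^j\sum_{y',\omega}\mu_p^V(y')\,\mathrm{Dec}(\omega\mid y')\le(4kp)^j.\qquad\square$$

### 4.3. Upper bound for optimal stopping time

In this subsection $B=2k(k+1)+\lceil8K/\alpha\rceil$, so that $B\ge20$. The following lemma takes the place of the optimistic assumption. It says that, once a small set $D$ of positions is frozen, a string can be shrunk to one that is acceptable or beats all its regular neighbours.

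**Lemma 4.** *Let $b\ge1$ be an integer and $|x_0|=Bb$. There are a set $D$ with $|D|\le2k(k+1)b$ and a set $y\subseteq x_0\setminus D$ with $|y|=b$ for which one of the following holds.*

*(i) $y$ is acceptable.*

*(ii) $f(y)<f(v)$ for every $b$-regular string $v$ with $v\cap D=\emptyset$ and $|(x_0\setminus D)\setminus v|\le b$.*

**Proof:** Call the strings $v$ described in (ii) the *candidates* for $D$. Put $D_0=\emptyset$. For $i=1,\dots,2k$, let $v_i$ be a candidate for $D_{i-1}$ of least cost, let $R_i$ be a fingerprint of $v_i$, and put

$$D_i=D_{i-1}\cup R_i\cup(x_0\setminus v_i).$$

Each step adds at most $(k+1)b$ positions. If some $D_{i-1}$ has no candidate, then (ii) holds for $D=D_{i-1}$ and any $b$-subset of $x_0\setminus D$, and we are done.

Otherwise the sets $R_i$ are disjoint, because $R_i\subseteq v_i$ avoids $D_{i-1}$. The set $x^*=x_0\setminus D_{2k}$ lies in every $v_i$ and has at least $8Kb/\alpha$ elements. Let $t=\max_if(v_i)$. By (P2),

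$$g(x^*)\le\frac1k\sum_ig_{R_i}(v_i)\le\frac2k\sum_ih(v_i)\le4t .$$

A uniformly chosen $b$-subset of $x^*$ contains a given nonempty set with probability at most $b/|x^*|$. Hence some $b$-subset $y$ has $g(y)\le\alpha t/(2K)$.

Take $D=D_{i-1}$ for an index $i$ with $f(v_i)=t$. Every candidate for $D$ costs at least $t$, so (P3) gives (i) or (ii). □

**Theorem 1.** *Let $0<\delta\le\frac12$, $0<c_1=c_2=c\le B^{-16B}$ and $qL\ge6$. Put $b=\lfloor qL\rfloor$ and $M=\lceil c^{-b/2}\rceil$. Then (2) is an ε-optimal stopping time of the brood GA for $\mathcal F_{k,K}$, with $\sigma=\frac14\delta c\log_2(1/c)$.*

**Proof:** We show that a run succeeds with probability at least

$$\tfrac14Mc^{-3b/8}2^{-L}. \tag{3}$$

This suffices by Lemma 2. Indeed, $qL\le7b/6$ gives $2^{\sigma L}=c^{-qL/4}\le c^{-7b/24}$, and $c^{-b/12}\ge12$.

Apply Lemma 4 to every set $x_0$ of size $Bb$.

*Case 1: (i) holds for at least half of the sets $x_0$.* A given $b$-set lies in a fraction at most $(Bb/L)^b\le(Bc)^b\le c^{7b/8}$ of them. So there are at least $\frac12c^{-7b/8}$ acceptable strings. Since $M\le2c^{-b/2}$, the initial string alone gives (3).

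*Case 2: (ii) holds for at least half of the sets $x_0$.* Let $\mathcal X$ be the family of the resulting sets $x=x_0\setminus D$. For each $x\in\mathcal X$, fix one pair $(y_x,D_x)$ that came with it. Each of these sets $x_0$ is the disjoint union of a member of $\mathcal X$ and another set. Therefore

$$(1+q)^L\sum_{x\in\mathcal X}q^{|x|}\ge\frac12\binom L{Bb}q^{Bb}\ge\frac12B^{-Bb}.$$

In the model of Section 3, let $\mathcal E$ be the event that $X\in\mathcal X$, $Y=y_X$ and $T\cap D_X=\emptyset$. The sets $Y$ and $Z_0$ are independent with law $\mu_q$. For $x\in\mathcal X$ this gives

$$\Pr(Y=y_x,\ Z_0=x\setminus y_x)\ge q^{|x|}(1-q)^{2L}.$$

Given this event, the positions of $D_x$ lie outside $Z_0$, and they belong to $T$ independently with probability at most $\frac12$ each. Using $|D_x|\le Bb$, $qL\le2b$ and $B\ge20$, we get

$$\Pr(\mathcal E)\ge\tfrac12(2B)^{-Bb}(1-q)^{2L}(1+q)^{-L}\ge\tfrac12(2B)^{-Bb}e^{-10b}\ge B^{-2Bb}\ge c^{b/8}.$$

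On $\mathcal E$, every rival avoids $D_X$, and $Mc^{|Y|}=Mc^b\le1$. By (ii), $\mathcal W$ then occurs unless some rival is not $b$-regular or lacks more than $b$ elements of $X$. We bound both possibilities.

- Each rival has a law $\mu_p$ with $p\le3q$. By Lemma 3, it fails to be $b$-regular with probability at most $(12kq)^b\le(2^Bc)^b$.
- We have $X\setminus Y_i=X\cap Z_i$. Given $X$ and $T$ with $|X|\le Bb$, this set has more than $b$ elements with probability at most $2^{Bb}c^b$.

Consequently

$$\Pr(\mathcal W)\ge c^{b/8}-2M(2^Bc)^b\ge c^{b/8}-4\,(2^Bc^{1/2})^b\ge\tfrac12c^{b/8}.$$

The string $\emptyset$ is acceptable, so Lemma 1 gives (3). □

**Remarks:**

1. With $K=\alpha=1$, every satisfiable $k$-CNF formula is solved within (2), whatever positive weights its clauses carry.
2. The parameters and the stopping time depend on the class only. The algorithm knows neither $h$ nor $h_0$.
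3. If each run is continued for a total of $G\ge2$ generations, the bound grows by a factor of at most $G/2$. Any subexponential restart period is therefore allowed.

## 5. Crossover and ε-Optimal Stopping Time

### 5.1. Two crossover biases

The saving in Theorem 1 is exponentially small in $k$ and $K$. It becomes inverse polynomial if the first generation uses ordinary uniform crossover.

In this subsection $B$ is a positive even integer and $\ell=\ln(2B)$, with

$$B\ge16K/\alpha,\qquad B\ge48k^2\ell^2. \tag{4}$$

These conditions force $\ell\ge10$. The least such $B$ is $O(K/\alpha+k^2\log^2k)$. Put

$$\delta=\frac1{25k^2},\quad c_1=\frac12,\quad c_2=\frac1{2B},\quad j=\Big\lfloor\frac{\ell qL}2\Big\rfloor,\quad M=\lceil e^{3j/4}\rceil, \tag{5}$$

and assume $qL\ge100$. Let $p=\delta/2+q(1-\delta)$ and $m=2k^2j$. The following estimates are immediate:

$$Bq\le p\le0.51\delta,\quad j\ge4qL,\quad 3j\le pL\le Bj,\quad \delta m=0.08j,\quad m\le L/100 .$$

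A set $V\subseteq[L]$ is called *large* if it omits at most $m$ positions.

We use Harris' inequality [22]. It states that, under a product measure, two decreasing events are nonnegatively correlated, while an increasing and a decreasing event are nonpositively correlated.

**Lemma 5.** *Suppose that $\mu_p^V(f\le t)\ge e^{-j}$ for every large $V$. Then*

$$\mu_q\big(g\le\alpha t/(2K)\big)\ge\tfrac14e^{-qL/16}.$$

**Proof:** We choose disjoint sets $R_1,\dots,R_{2k}$, each of size at most $kj$. Having chosen $R_1,\dots,R_{i-1}$, let $V_i$ be the complement of their union. It is large.

Since $4kp\le1/(2e)$, Lemma 3 shows that a $p$-random subset $y$ of $V_i$ is $j$-regular and has $f(y)\le t$ with probability at least $e^{-j}/2$. Such a $y$ contains a set $R$ with $|R|\le kj$ and $g_R(y)\le2t$. By the union bound and Harris' inequality,

$$\tfrac12e^{-j}\le\sum_{R\subseteq V_i,\ |R|\le kj}p^{|R|}\,\mu_p^{V_i}(g_R\le2t).$$

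Moreover,

$$\sum_{|R|\le kj}p^{|R|}\le\sum_{r\le kj}\frac{(Bj)^r}{r!}\le B^{kj}e^j .$$

Hence some $R_i\subseteq V_i$ with $|R_i|\le kj$ satisfies $\mu_p^{V_i}(g_{R_i}\le2t)\ge e^{-3j}B^{-kj}$.

These $2k$ events are decreasing, so the same bounds hold under $\mu_p^{V_{2k}}$. By (P2), together they imply $g\le4t$. A second application of Harris' inequality gives

$$\mu_p(g\le4t)\ge(1-p)^m\,e^{-6kj}B^{-2k^2j}\ge e^{-3k^2\ell j}. \tag{6}$$

We now reduce the density by a splitting argument like that of [23]. Assign each position independently to one of $B$ classes, with probability $p/B$ for each class, or to no class. The union of the classes has law $\mu_p$. If it satisfies $g\le4t$, then by (P1) at least $B/2$ classes lie in the decreasing family $\mathcal A=\{g\le8t/B\}$.

We claim that any $B/2$ specified classes all lie in $\mathcal A$ with probability at most $\mu_{p/B}(\mathcal A)^{B/2}$. To see this, let the positions, one after another, switch to joining each class independently with probability $p/B$. Condition on all positions but the one being switched. Either the event is impossible, or it requires this position to avoid $r$ particular classes. In the latter case its probability changes from $1-rp/B$ to $(1-p/B)^r$, which is no smaller. At the end the classes are independent, and the claim follows.

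Thus $\mu_p(g\le4t)\le2^B\mu_{p/B}(\mathcal A)^{B/2}$. With (6) and (4), this yields

$$\mu_{p/B}(\mathcal A)\ge\tfrac14e^{-6k^2\ell j/B}\ge\tfrac14e^{-qL/16}.$$

The lemma follows, since $q\le p/B$ and $8/B\le\alpha/(2K)$. □

**Theorem 2.** *Under (4), (5) and $qL\ge100$, the number (2) is an ε-optimal stopping time of the brood GA for $\mathcal F_{k,K}$, with*

$$\sigma=\frac{\log_2(2B)}{200\,k^2B}.$$

**Proof:** We have $2^{\sigma L}=e^{\ell qL/4}\le e^{(j+1)/2}$ and $j\ge400$. By Lemma 2, it is enough to show that a run succeeds with probability at least

$$\tfrac1{10}Me^{0.61j}2^{-L}. \tag{7}$$

Let $t$ be the least value of $f$ that satisfies the hypothesis of Lemma 5. It exists, since the greatest value of $f$ does so.

*Case 1: $t\le\tau$.* Take $V=[L]$. Every string has $\mu_p$-probability at most $e^{-pL}$, so there are at least $e^{pL-j}\ge e^{2j}$ acceptable strings. As $M\le e^j$, the initial string alone gives (7).

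*Case 2: $t>\tau$.* By the minimality of $t$, some large $V$ satisfies

$$\mu_p^V(f<t)<e^{-j}.$$

The event in Lemma 5 is decreasing, and by (P3) it implies $f<t$. Hence

$$\mu_q^V(f<t)\ge\tfrac14e^{-qL/16}.$$

In the model of Section 3, condition on $Y\subseteq V$ and $T\subseteq V$. This event has probability at least

$$\big((1-q)(1-\delta)\big)^m\ge e^{-1.5\delta m}=e^{-0.12j}.$$

Now $Y$ has law $\mu_q^V$. Each rival differs from $Y$ on a uniformly random subset of $T$, and therefore has law $\mu_p^V$.

The mean of $|Y|$ lies between $0.99qL$ and $qL$. By Chernoff's bound, $|Y|<qL/2$ has probability at most $e^{-qL/9}$. If $|Y|\ge qL/2$, then $Mc_2^{|Y|}\le Me^{-j}\le1$.

So $\mathcal W$ occurs whenever $f(Y)<t$, $|Y|\ge qL/2$, and no rival costs less than $t$. Its conditional probability is at least

$$\tfrac14e^{-qL/16}-e^{-qL/9}-Me^{-j}\ge\tfrac15e^{-qL/16}\ge\tfrac15e^{-j/64},$$

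where we used $Me^{-j}\le2e^{-qL}$ and $qL\ge100$. Lemma 1 and $M\ge e^{3j/4}$ now give (7). □

**Remarks:**

1. For satisfiable $k$-CNF formulas without distortion, $\sigma=\Omega(1/(k^4\log k))$.
2. For $\alpha=1$ and $K\ge k^2\log^2k$, we obtain $\sigma=\Omega((\log K)/(k^2K))$.

### 5.2. Lower bound for all algorithms

When $K=1$, an algorithm designed for the class can recover $h$ by interpolation from polynomially many exact values. Distortion removes this shortcut. Let $H$ denote the binary entropy function.

**Theorem 3.** *Let $K\ge2$ and $\theta=1-(1-1/K)^{1/k}$. Consider any randomized algorithm that has access to $f$ only through evaluations. Every ε-optimal stopping time $N$ of this algorithm for $\mathcal F_{k,K}$ satisfies*

$$N\ge(1-\epsilon)\,2^{(1-H(\theta))L}.$$

**Proof:** For a string $z$, let $h_z(y)=1-(1-|y\oplus z|/L)^k$. This is the probability that $y$ and $z$ differ in at least one of $k$ independently and uniformly chosen positions. Hence $h_z\in\mathcal C_k$, and $z$ is its only zero.

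Put $f_z(y)=h_z(y)$ if $|y\oplus z|<\theta L$, and $f_z(y)=1$ otherwise. In the second case $h_z(y)\ge1/K$, so $h_z\le f_z\le Kh_z$.

Choose $z$ uniformly. Until it evaluates a string at distance less than $\theta L$ from $z$, the algorithm behaves as it does on the constant function 1. Since $\theta<\frac12$, a ball of this radius contains at most $2^{H(\theta)L}$ strings. The probability of success is thus at most $N2^{(H(\theta)-1)L}$. □

Since $\theta\le2/(kK)$, no algorithm has a saving larger than $O(\log(kK)/(kK))$. For $\alpha=1$ and $K\ge k^2\log^2k$, the saving of Theorem 2 is therefore within a factor $O(k)$ of the best possible. For fixed $k$, both are of order $(\log K)/K$.

### 5.3. Mutation without crossover

A *mutation scheme* starts each run from a uniformly random parent. In each generation it forms children by bitwise mutation of the parent, and then keeps a string of least cost among the parent and the children. The number of children, and the mutation probability in $(0,\frac12]$ of each child, may depend on everything seen earlier. The number of evaluations in each run is fixed in advance. Every $(1+\lambda)$ EA with mutation probability at most $\frac12$ and a restart schedule is of this kind.

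Let $h$, $u$ and $d$ be as in Example 1. Define

$$f=(L+1)\left(2^{i+1}+1-d/2^i\right)\quad\text{if }u=0\text{ and }2^i\le d<2^{i+1},$$

and $f=h$ otherwise. Then $h\le f\le2h$. For $u=0$, the cost increases from one dyadic block of values of $d$ to the next, and it decreases with $d$ inside each block.

**Theorem 4.** *Let $L\ge2$. A mutation scheme finds the optimum within $N$ evaluations with probability at most $N2^{-L}(2L^3)^{G+1}$ in each of the following cases.*

*(a) The cost is $h$, and every run has at most $G$ generations.*

*(b) The cost is $f$, the number of generations is arbitrary, and $G=\lfloor\log_2L\rfloor+1$.*

**Proof:** Consider one run, stopped when it evaluates the optimum. Call a generation *critical* if its parent has $u=0$, and the new parent has $u=1$ or a smaller $d$. Once the parent has $u=1$, it keeps $u=1$ and its $d$ never decreases.

There are at most $G$ critical generations. In case (b) this is because every critical generation but the last moves to a lower block. Let $d_0$ be the initial value of $d$, and $d_i$ its value after the $i$th critical generation. The parent's $d$ is always at least the latest $d_i$.

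Put $n=L-1$. For a nonincreasing function $\psi:\{0,\dots,n\}\to[0,\infty)$, let $\|\psi\|=2^{-n}\sum_d\binom nd\psi(d)$. Let $\psi^*(d)$ be the supremum, over mutation probabilities in $(0,\frac12]$, of the expected value of $\psi$ at a child of a parent with value $d$.

The function $\psi^*$ is nonincreasing, by a bitwise coupling. Mutation of $n$ bits is a mixture of the $L$ operators that flip exactly $0,1,\dots,n$ uniformly chosen bits, and each of these preserves the uniform distribution. Hence $\|\psi^*\|\le L\|\psi\|$. Define

$$\Gamma\psi(d)=2L\,\psi^*(\max\{d-1,0\}).$$

This function is nonincreasing. Since $\binom nd\le n\binom n{d-1}$, it satisfies $\|\Gamma\psi\|\le2L^3\|\psi\|$.

We claim that, given the history up to the moment at which $d_i$ is determined,

$$E\,\psi(d_{i+1})\le\Gamma\psi(d_i), \tag{8}$$

where $\psi(d_{i+1})$ is read as 0 if there is no further critical generation. We may assume that the parent has $u=0$.

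List the subsequent children until the next critical generation ends, stopping early at the first child with $u=1$, which is included. A listed child with mutation probability $r$ has $u=1$ with conditional probability $r$, and at most one listed child has $u=1$. So the sum of the mutation probabilities over the list has expectation at most 1.

Call a listed child *marked* if it has $u=1$ or a smaller $d$ than its parent. If the next critical generation has a child with $u=1$, then $d_{i+1}$ is at least the $d$ of the first such child. Otherwise the new parent is itself a marked child. In both cases $\psi(d_{i+1})$ is at most the sum of $\psi$ over the marked children.

Consider a child with mutation probability $r$ whose parent has value $d'\ge d_i$, where $d'\ge1$. The event $u=1$ contributes at most $r\psi^*(d')$ to the expectation of this sum. A smaller $d$ requires the flip of one of at most $n$ ones. Given such a flip, the child is distributed as a mutant of a string with value $d'-1$, conditioned on one particular bit not flipping. That condition has probability at least $\frac12$, so this event contributes at most $2nr\psi^*(d'-1)$. The two contributions total at most $r\,\Gamma\psi(d_i)$. Summing over the list proves (8).

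Iterating (8) gives $E\psi(d_i)\le(2L^3)^i\|\psi\|$. Let $\psi_0$ be the indicator of $d=0$, so that $\|\psi_0^*\|\le L2^{-n}$. Any specified child of the run is the first optimal string of that run with probability at most

$$\sum_{i=0}^GE\,\psi_0^*(d_i)\le2L\,2^{-n}(2L^3)^G\le2^{-L}(2L^3)^{G+1}.$$

The initial string obeys the same bound. As the run lengths are fixed in advance, we may sum over the $N$ evaluations. □

**Remarks:**

1. On $f$, every mutation scheme needs $2^{L-O(\log^2L)}$ evaluations to succeed with constant probability. On the weighted 2-CNF formula $h$, runs of $o(L/\log L)$ generations need $2^{L-o(L)}$. The brood GA saves an exponential factor on both functions with two generations per run.
2. Each child of the brood GA has the law of a bitwise mutant, so the difference is due to the dependence between siblings. A brood obtained by crossover leaves a set $D$ untouched with probability at least $(1-\delta)^{|D|}$, however large the brood is. For $M$ independent mutants with mutation probability $r$, this probability is only $(1-r)^{M|D|}$.

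## 6. Conclusions and Discussion

A stopping time exponentially smaller than $2^L$ has been obtained for a GA on all satisfiable constraint problems of bounded order, and for approximating the least cost of unsatisfiable ones. No good starting string and no relation between fitness and distance are assumed. Crossover keeps a small set of misleading bits fixed throughout a brood. Selection then supplies a string near the optimum, which the optimistic analysis of [1] had to assume.

The results are asymptotic. For $k=3$ and $K=\alpha=1$, Theorem 2 applies with $B=60000$ and $L\ge2.7\times10^9$, and gives $\sigma\approx1.6\times10^{-7}$. The constants have not been optimized. The upper bounds concern the brood GA, and nothing is claimed for the proportional selection model of [1].

Theorem 4 does not cover larger parent populations, non-elitist selection, or restarts triggered by fitness values. Without distortion it covers only runs with a limited number of generations. It remains to be determined whether these restrictions can be removed, and whether a GA can attain a saving of order $1/k$.
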